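# Magnetic Relapse: A Square-Root Law for the Last Iterate of Preference Self-Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Last-iterate convergence is attractive in language model alignment because only the final checkpoint has to be kept. However, convergence does not prevent a nearly unexploitable checkpoint from being followed by a much worse one. We ask how large such a *relapse* can be for Magnetic Preference Optimization (MPO) with exactly solved rounds, when no response probability approaches zero. We prove a square-root law: once the duality gap is at most $g$, it never again exceeds $\Lambda^{O(R)}\sqrt g$. Here $R$ is the rank of the preference matrix, and $\Lambda$ depends only on the smallest probability, the temperature and $\log(1/g)$. This gives a last-iterate rate $\tilde O(N^{-1/4})$ whose exponent is independent of the dimension and whose constants are independent of the singular values of the game. Exponential dependence on the rank is necessary. Games of rank $O(\log N)$ can produce a gap of order $(\log\log N)^{-6}$ after round $N$, although the equilibrium and all preceding iterates are within one percent of uniform.

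## 1 Introduction

Self-play offers a way to align Large Language Models (LLMs) with preferences that no scalar reward represents. Alignment is posed as a symmetric constant-sum game, and training seeks its Nash equilibrium (NE) (Munos et al., 2024). Since storing many models is expensive, the guarantee of interest concerns the last one. MPO (Wang et al., 2024) obtains such a guarantee by repeatedly solving a KL-regularized game and moving the reference policy, called the magnet, to the solution.

Each round of MPO reduces the KL divergence from the NE. The quality of a checkpoint, however, is its duality gap. If some preferences are very weak, a policy can have a tiny gap while it is still far from the NE, and decreasing KL divergence then says little about later gaps. Wang et al. (2024, Theorem F.4) state an $O(1/\sqrt N)$ bound for smooth mirror maps, but its constants depend on the game and its proof specializes to the Euclidean case. This leaves open how much can be lost by discarding a good checkpoint under the KL magnet.

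Work on related entropic methods points to the boundary of the simplex. The known slow examples drive some probabilities almost to zero (Cai et al., 2024; Lazarsfeld et al., 2026). Away from the boundary, the known linear rates still deteriorate with the conditioning of the payoff matrix.

In this paper, we show that relapse away from the boundary is governed by the rank of the game. For bounded rank, the gap can grow only to its square root, up to logarithms. For logarithmic rank, an error can pass through a chain of resonances and produce a constant gap arbitrarily late. Together, the two results determine the rank needed for a late relapse up to a factor $\log\log N$.

## 2 Preliminaries

### 2.1 Preference Games and the Duality Gap

Fix a prompt with $d\ge2$ responses. A preference model defines the skew-symmetric matrix
$$A_{yy'}=\mathcal P(y\succ y')-\tfrac12\in[-\tfrac12,\tfrac12].$$
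Every such matrix defines a preference game. The duality gap of a policy $\pi$ is
$$\operatorname{Gap}(\pi)=2\max_y(A\pi)_y\in[0,1],$$
and $\pi$ is an NE exactly when its gap is zero. We write $\pi\ge\mu$ if every response has probability at least $\mu$. An NE $\pi^*$ with full support satisfies $A\pi^*=0$, because $A\pi^*\le0$ and $\langle\pi^*,A\pi^*\rangle=0$.

### 2.2 Magnetic Preference Optimization

We study the scheme of Wang et al. (2024, Section 3.2), which we call *exact MPO*. At temperature $\alpha>0$, the next checkpoint is the unique NE of the game regularized toward the current checkpoint. Equivalently,
$$\pi^{n+1}\propto\pi^n\exp(A\pi^{n+1}/\alpha).\tag{1}$$
This is the case $p^n=\hat\pi^n$ of the update
$$\hat\pi^n\propto\pi^n\exp(Ap^n/\alpha),\qquad \pi^{n+1}\propto\pi^n\exp(A\hat\pi^n/\alpha).\tag{2}$$
The choice $p^n=\pi^n$ gives mirror-prox. The choice $p^n=\hat\pi^{n-1}$, with $\hat\pi^{-1}=\pi^0$, gives Optimistic Multiplicative Weights (OMWU).

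## 3 Relapse of the Last Iterate

In this section, we bound the size of a relapse, derive a convergence rate, and show that the dependence on rank is nearly tight. The letter $C$ denotes absolute constants. All proofs are in the appendices.

### 3.1 The Square-Root Law

**Definition 3.1 (Relapse).** A run *relapses from $g$ to $g'$* if there are rounds $m<n$ with $\operatorname{Gap}(\pi^m)\le g$ and $\operatorname{Gap}(\pi^n)\ge g'$.

With a Euclidean magnet, the update is nonexpansive, so step lengths never increase. With a KL magnet, the metric moves with the policy, and its changes can accumulate over arbitrarily many rounds. This leads to our first question: *how much of the accuracy of a checkpoint is inherited by all its successors?*

**Theorem 3.2.** *Let $A$ have rank $R$ and an NE $\pi^*\ge\mu>0$. Let $\pi^m,\dots,\pi^n\ge\mu$ follow (1), and suppose that $\operatorname{Gap}(\pi^m)\le g$ for some $g\in(0,1]$. Then*
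$$\operatorname{Gap}(\pi^n)\le\Lambda^{CR}\sqrt g,\qquad \Lambda=\max\{1/\mu,\ \alpha,\ 1/\alpha,\ \log(1/g)\}.$$

The bound does not involve $n-m$ or the singular values of $A$.

To see where it comes from, view the logits as a system of coupled rotations. There are at most $R$ frequencies, so some band just above $\sqrt g$ contains none of them. This band separates slow rotations from fast rotations of frequency at least $f$. The slow motion can change the energy of the fast motion, but it almost preserves its *action*, which is energy divided by frequency. MPO dissipates this action at rate about $f^2$, while nonlinear terms create it at rate about $g$. Dissipation therefore wins when $f\gg\sqrt g$.

### 3.2 A Last-Iterate Rate with a Universal Exponent

Some checkpoint among the first $N$ has a gap of order $N^{-1/2}$. Theorem 3.2 transfers this to the last checkpoint.

**Theorem 3.3.** *Let $A$ have rank $R$ and an NE $\pi^*\ge\mu>0$, and let $\pi^0,\dots,\pi^N\ge\mu$ follow (1). Then*
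$$\operatorname{Gap}(\pi^N)\le\Lambda^{CR}N^{-1/4},\qquad \Lambda=\max\{1/\mu,\ \alpha,\ 1/\alpha,\ \log N\}.$$
*If $\pi^*,\pi^0\ge\mu_0>0$, the hypothesis holds for every $N$ with $\mu=\mu_0^{1/\mu_0}$.*

Thus, for fixed $\mu_0$ and $\alpha$, the rate $N^{-1/4+o(1)}$ holds uniformly over all such games. The NE need not be unique.

### 3.3 Necessity of the Dependence on Rank

The factor $\Lambda^{CR}$ comes from the search for an empty frequency band. This leads to a second question: *does relapse actually occur when there is no such band?*

**Theorem 3.4.** *For every $\alpha>0$ there is $\epsilon_0>0$ with the following property. For all $0<\epsilon\le\epsilon_0$ and $N\ge2^{1/\epsilon}$, there is a preference game with $d\le(\log N)^C$ responses, rank at most $2\log_2N$, and an NE $\pi^*$, in which exact MPO started from the uniform policy has a round $n\ge N$ with*
$$\operatorname{Gap}(\pi^n)\ge\epsilon^{12}/2.$$
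*Moreover, for every response $y$ and every $\pi\in\{\pi^*,\pi^0,\dots,\pi^n\}$,*
$$|\log(d\,\pi(y))|\le C\epsilon\sqrt{\log\log N}.$$
*The same conclusions hold for mirror-prox and OMWU.*

Taking $\epsilon$ to be a small multiple of $(\log\log N)^{-1/2}$ keeps all these policies within one percent of uniform. The late gap is then at least of order $(\log\log N)^{-6}$. Hence no last-iterate bound $\operatorname{poly}(d)\,N^{-c}$ holds, even on a region where the entropy is almost quadratic.

Taking $\epsilon$ fixed gives a relapse from $\tilde O(N^{-1/2})$ to a constant, with all probabilities at least $(\log N)^{-C}$. Under that lower bound on probabilities, Theorem 3.2 shows that any such relapse requires rank $\Omega(\log N/\log\log N)$. The rank in Theorem 3.4 is therefore optimal up to a factor $\log\log N$.

The game consists of preference cycles with strengths $2^{-j}$. The initial error lies in the weakest cycle, where it can hardly be exploited. The curvature of the softmax transfers it almost without loss to the cycle that is twice as strong, and the process repeats.

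## 4 Related Work

**Self-Play with a Moving Magnet.** Iteration (1) is a Bregman proximal point method (Eckstein, 1993). It underlies the schemes of Perolat et al. (2021), Liu et al. (2024), Wang et al. (2024) and Yu et al. (2026), whose guarantees for the KL outer iteration are asymptotic. Abe et al. (2024) obtain rates with a Euclidean perturbation. Other algorithms attain fast uniform rates by playing averages (Cai et al., 2025b). Our subject is the unmodified KL iteration.

**Rates for Entropic Methods.** OMWU converges linearly with game-dependent constants (Wei et al., 2021; Chen et al., 2025; Lazarsfeld et al., 2026), even without uniqueness or full support (arXiv:2612.48891). Cai et al. (2024) rule out a uniform last-iterate rate, using equilibria that approach the boundary. Lazarsfeld et al. (2026) explain this slowdown through the geometry near the boundary. Theorem 3.4 exhibits a different cause of slow convergence in the gap. The closest conditioning-free upper bounds concern a random iterate (Cai et al., 2025a) or the best iterate (arXiv:2612.26146) of OMWU. Theorem 3.3 controls the last iterate of (1).

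**Hamiltonian Perturbation Theory.** The Hamiltonian view of zero-sum learning is well known (Bailey and Piliouras, 2019). Our upper bound borrows exponentially accurate slow manifolds (Neishtadt, 1984; MacKay, 2004), iterated adiabatic projections (Berry, 1987; Joye and Pfister, 1993), Kato's intertwining operator and Krein's indefinite form. Related energy separation theorems treat conservative systems over long finite times (Gauckler et al., 2013). Here an exact dissipation identity for the action gives control for all time. The lower bound is inspired by the resonant cascades of Colliander et al. (2010) and the delayed transfers of Tao (2016). We prove the versions that we need.

## 5 Conclusion

Away from the boundary, exact MPO can lose at most a square root of the accuracy it has reached, up to a factor exponential in the rank. Such a factor is unavoidable. We do not know whether the exponent $1/4$ can be improved, or whether Theorem 3.2 extends to inexact rounds and OMWU. The constants in Theorem 3.4 are very large, so it limits worst-case guarantees and does not predict the behavior of a particular LLM.

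## References

- K. Abe, K. Ariu, M. Sakamoto, A. Iwasaki. Adaptively perturbed mirror descent for learning in games. ICML, 2024.
- J. Bailey, G. Piliouras. Multi-agent learning in network zero-sum games is a Hamiltonian system. AAMAS, 2019.
- M. Berry. Quantum phase corrections from adiabatic iteration. *Proc. R. Soc. A*, 1987.
- Y. Cai et al. Fast last-iterate convergence of learning in games requires forgetful algorithms. arXiv:2406.10631, 2024.
- Y. Cai et al. On separation between best-iterate, random-iterate, and last-iterate convergence of learning in games. arXiv:2503.02825, 2025a.
- Y. Cai, H. Luo, C.-Y. Wei, W. Zheng. From average-iterate to last-iterate convergence in games. arXiv:2506.03464, 2025b.
- S. Chen et al. Unregularized linear convergence in zero-sum game from preference feedback. arXiv:2512.24818, 2025.
- J. Colliander, M. Keel, G. Staffilani, H. Takaoka, T. Tao. Transfer of energy to high frequencies in the cubic defocusing nonlinear Schrödinger equation. *Invent. Math.*, 2010.
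- J. Eckstein. Nonlinear proximal point algorithms using Bregman functions. *Math. Oper. Res.*, 1993.
- L. Gauckler, E. Hairer, C. Lubich. Energy separation in oscillatory Hamiltonian systems without any non-resonance condition. *Comm. Math. Phys.*, 2013.
- A. Joye, C.-E. Pfister. Superadiabatic evolution and adiabatic transition probability between two nondegenerate levels isolated in the spectrum. *J. Math. Phys.*, 1993.
- J. Lazarsfeld et al. When and why is optimistic multiplicative weights slow? arXiv:2605.13242, 2026.
- Y. Liu et al. COMAL: A convergent meta-algorithm for aligning LLMs with general preferences. arXiv:2410.23223, 2024.
- R. MacKay. Slow manifolds. In *Energy Localisation and Transfer*, 2004.
- R. Munos et al. Nash learning from human feedback. ICML, 2024.
- A. Neishtadt. The separation of motions in systems with rapidly rotating phase. *J. Appl. Math. Mech.*, 1984.
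- J. Perolat et al. From Poincaré recurrence to convergence in imperfect information games. ICML, 2021.
- T. Tao. Finite time blowup for an averaged three-dimensional Navier–Stokes equation. *J. Amer. Math. Soc.*, 2016.
- M. Wang et al. Magnetic preference optimization. arXiv:2410.16714, 2024.
- C.-Y. Wei, C.-W. Lee, M. Zhang, H. Luo. Linear last-iterate convergence in constrained saddle-point optimization. ICLR, 2021.
- E. Yu et al. NashPG: A policy gradient method with iteratively refined regularization for finding Nash equilibria. TMLR, 2026.
- *Dimension-dependent best-iterate convergence of optimistic multiplicative weights.* arXiv:2612.26146.
- *Optimistic multiplicative weights in zero-sum games: Linear convergence and sharp optimism thresholds.* arXiv:2612.48891.

## A Proofs of the Upper Bounds

In this appendix, $a\lesssim b$ and $a=O(b)$ mean $|a|\le\Lambda^Cb$ for an absolute constant $C$, and $\asymp$ denotes the two-sided relation. Note that $2\le d\le1/\mu\le\Lambda$.

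### A.1 Additional Lemmas

Let $\Pi$ be the orthogonal projection onto $\mathcal V=\mathbf 1^\perp\subset\mathbb R^d$. For $\theta\in\mathcal V$, put
$$\pi_\theta\propto\pi^*e^\theta,\qquad E(\theta)=D_{\rm KL}(\pi^*\Vert\pi_\theta),\qquad B=\Pi A\Pi/\alpha.$$
Then $\nabla E=\pi_\theta-\pi^*$, and $\nabla^2E$ has spectrum in $[\min_y\pi_\theta(y),1]$ on $\mathcal V$. The function $E$ is coercive. It extends holomorphically to $|\operatorname{Im}\theta|<1$, where its first three derivatives are $O(1)$. The set $\{\theta:\pi_\theta\ge\mu\}$ is convex.

Write $\pi^k=\pi_{\theta^k}$ and $r_k=B\nabla E(\theta^k)$. Since $A\pi^*=0$, iteration (1) becomes $\theta^{k+1}=\theta^k+r_{k+1}$, or
$$\theta^k=T(\theta^{k+1}),\qquad T(\theta)=\theta-B\nabla E(\theta).$$

**Lemma A.1.** *If $\pi^k\ge\mu$, then $\operatorname{Gap}(\pi^k)\asymp|r_k|$. If also $\pi^{k+1}\ge\mu$, then, with $\ell_k=\langle r_k,\nabla^2E(\theta^k)r_k\rangle^{1/2}$,*
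$$E(\theta^{k+1})\le E(\theta^k)-\tfrac\mu2|r_{k+1}|^2,\qquad |r_{k+1}|\lesssim|r_k|,\qquad \ell_{k+1}\le\ell_k+O(\ell_k^2).$$

*Proof.* The vector $A\pi^k$ has mean zero under $\pi^k\ge\mu$. Its maximum is therefore comparable to its oscillation, and hence to $|r_k|=|\Pi A\pi^k|/\alpha$.

The bound on $E$ follows from strong convexity and $\langle\nabla E(\theta^{k+1}),r_{k+1}\rangle=0$.

Let $\bar G$ be the average Hessian on $[\theta^k,\theta^{k+1}]$. Then $r_k=(I-B\bar G)r_{k+1}$, and skew-symmetry gives $\langle r_{k+1},\bar Gr_k\rangle=\langle r_{k+1},\bar Gr_{k+1}\rangle$. Thus $r_{k+1}$ is no longer than $r_k$ in the $\bar G$-norm. The Hessians at both endpoints are $\bar G+O(|r_{k+1}|)$, which gives the last claim. ∎

For the next three lemmas, suppose that $\mathcal V=S\oplus F$ is an orthogonal $B$-invariant splitting with $F\ne\{0\}$ and projections $\Pi_S,\Pi_F$. Suppose that the singular values of $B$ are at most $s$ on $S$ and at least $f$ on $F$, where
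$$\kappa:=s/f=\Lambda^{-C_0},\qquad e^{-\Lambda}\le f\le\kappa.\tag{3}$$
In particular, $s\ge f^2$. No implied constant depends on $C_0$, which is chosen last as a large absolute constant. We call a quantity *small* if it is $O(\kappa^c)$ for a fixed $c>0$.

Let $\theta(u)$ minimize $E$ on $u+F$, and let $\mathcal U=\{u\in S:\pi_{\theta(u)}\ge\mu/2\}$. Write $\mathcal U_\rho$ for the $\rho$-neighborhood of $\mathcal U$ in the complexification of $S$. We always have $1/\rho\lesssim1$, and we decrease $\rho$ a bounded number of times without renaming it.

We use the following *iteration principle*. Put $p=\lceil20\Lambda\rceil$ and $\sigma=\rho/(2p+2)$. By Cauchy's estimate, a holomorphic function $\phi$ on $\mathcal U_{\rho'}$ satisfies
$$|\phi(u')-\phi(u)|\lesssim s\sup|\phi|\qquad(u\in\mathcal U_{\rho'-\sigma},\ |u'-u|\lesssim s).\tag{4}$$
Suppose that an operator $\mathcal F$ preserves a supremum bound $b\le1$ and halves supremum distances, at the cost of reducing the radius by $\sigma$. Then $\phi=\mathcal F^p(0)$ satisfies $|\mathcal F\phi-\phi|\le2^{-p}\le f^{10}$ on $\mathcal U_{\rho/2}$.

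**Lemma A.2 (Slow manifold).** *There is a holomorphic map $\iota=O(1)$ on some $\mathcal U_\rho$, real at real points, with $\Pi_S\iota(u)=u$ and*
$$T(\iota(u))=\iota(u^-)+O(f^{10}),\qquad u^-:=u-B\Pi_S\nabla E(\iota(u)).\tag{5}$$
*On $\mathcal U$ we have $\iota(u)=\theta(u)+O(\kappa)$. If $\pi_\theta\ge\mu$ and $\Pi_F\nabla E(\theta)$ is small, then $u=\Pi_S\theta\in\mathcal U$ and*
$$|\theta-\iota(u)|\lesssim|B\nabla E(\theta)|/f+f^{10}.\tag{6}$$

*Proof.* The map $\theta\mapsto(\Pi_S\theta,\Pi_F\nabla E(\theta))$ is injective on $\mathcal V$ by strict convexity. At $\theta(u)$, for $u\in\mathcal U$, its derivative is block triangular with inverse $O(1)$. The inverse function theorem gives a holomorphic inverse $\Theta(u,q)$ on $\mathcal U_\rho\times\{|q|<\rho\}$, with $\Theta,D\Theta=O(1)$. The local inverses agree on overlaps because they agree at real points.

For an $F$-valued function $q$ bounded by $\rho/2$, put $\iota(u)=\Theta(u,q(u))$, define $u^-$ as in (5), and set
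$$(\mathcal Fq)(u)=(B|_F)^{-1}\Pi_F[\iota(u)-\iota(u^-)].$$
We have $u^--u=O(s)$, and replacing $q$ by $q'$ changes $u^-$ by $O(s\sup|q-q'|)$. By (4), both $\mathcal Fq$ and the Lipschitz constant of $\mathcal F$ are $O(\kappa)$. The iteration principle gives $q=O(\kappa)$ with $\mathcal Fq-q=O(f^{10})$. This proves (5), since $T(\iota(u))-\iota(u^-)=B(\mathcal Fq-q)$.

For the last assertion, all policies within logit distance $1/4$ of $\theta$ are at least $\mu/2$. Strong convexity places $\theta(u)$ in this ball once $|\Pi_F\nabla E(\theta)|<\mu/16$, so $u\in\mathcal U$. Then $\theta=\Theta(u,\Pi_F\nabla E(\theta))$. With $r=B\nabla E(\theta)$, we obtain
$$|\theta-\iota(u)|\lesssim\frac{|r|}f+|q(u)|\lesssim\frac{|r|+|u-u^-|}f+f^{10}.$$
Substituting $|u-u^-|\le|r|+s|\theta-\iota(u)|$ and absorbing the last term proves (6). ∎

Let $H=-iB$, which is Hermitian, and put
$$G(u)=\nabla^2E(\iota(u)),\qquad L(u)=DT(\iota(u))=I-iHG(u).$$
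A superscript $-$ denotes evaluation at $u^-$.

**Lemma A.3 (Projection onto positive frequencies).** *There are holomorphic matrix functions $\tilde G$, $Y$ and $P=HY$ on some $\mathcal U_\rho$ with the following properties.*

1. *$P$ is a spectral projection of $H\tilde G$ for eigenvalues with positive real part, and $|v|\lesssim|H\tilde Gv|/f$ on its range.*
2. *$P,YH=O(1)$, $Y=O(1/f)$ and $YP=Y$.*
3. *$\tilde G-G=O(\kappa)$ and $H(\tilde G-G)=O(s)$.*
4. *$P^-L-LP=O(f^{10})$ and $P\,D\iota=O(f^9)$.*
5. *$|w|\lesssim|P(u)w|$ for $u\in\mathcal U$ and real $w\in F$.*

*Proof.* Let $G_0=G(u_0)$ with $u_0\in\mathcal U$, so that $G_0$ has spectrum in $[\mu/4,1]$. The matrix $HG_0$ is similar to $G_0^{1/2}HG_0^{1/2}$. By the min-max principle, its eigenvalues are those of $H$ multiplied by factors in $[\mu/4,1]$. Let $\Gamma$ be the boundary of
$$\{\zeta:\ |\arg\zeta|<\pi/4,\ \ \mu f/8<|\zeta|<2\|B\|\}.$$
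Each $\zeta\in\Gamma$ is at distance at least $|\zeta|/2$ from these eigenvalues. Thus $\mathcal R_0=(\zeta-HG_0)^{-1}$ is $O(1/|\zeta|)$, and $\mathcal R_0H=(\zeta\mathcal R_0-I)G_0^{-1}$ is $O(1)$.

By a Neumann series, both bounds persist for
$$\mathcal R=(\zeta-H\tilde G)^{-1}=(I-\mathcal R_0H(\tilde G-G_0))^{-1}\mathcal R_0$$
whenever $\|\tilde G-G_0\|\le2b$, for a suitable $b=\Lambda^{-C}\le\mu/16$. Define
$$P[\tilde G]=\frac1{2\pi i}\oint_\Gamma\mathcal R\,d\zeta,\qquad Y[\tilde G]=\frac{\tilde G}{2\pi i}\oint_\Gamma\mathcal R\,\frac{d\zeta}\zeta.$$
Then $P=HY$, and $\tilde G^{-1}Y$ inverts $H\tilde G$ on the range of $P$. By (3), $\oint|d\zeta|/|\zeta|\lesssim1$ and $\oint|d\zeta|/|\zeta|^2\lesssim1/f$. Properties 1 and 2 follow. The identity $\mathcal R-\mathcal R'=\mathcal RH(\tilde G-\tilde G')\mathcal R'$ shows that $P$, $YH$ and $fY$ are $O(1)$-Lipschitz in $\tilde G$.

Decrease $\rho$ so that every $G(u)$ is within $b$ of some $G_0$. For a matrix function $\Delta$ bounded by $b$, put $\tilde G=G+\Delta$, $Y=Y[\tilde G]$ and
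$$\mathcal F\Delta=i(2YH-I)(Y^--Y)L.$$
By (4), both $\mathcal F\Delta$ and the Lipschitz constant of $\mathcal F$ are $O(\kappa)$. Choose $\Delta$ by the iteration principle, and set
$$Q=I+(2P-I)(P^--P)=I+O(s).$$
Direct multiplication gives $QP^-=PQ$ and
$$QL=I-iH(G+\mathcal F\Delta)=I-iH\tilde G+O(f^{10}).$$
This proves property 3. Since $P$ commutes with $H\tilde G$, it also gives
$$Q(P^-L-LP)=PQL-QLP=O(f^{10}),$$
which is the first half of property 4.

Next put $Z=P\,D\iota$. Differentiating (5) and multiplying by $P^-$ gives $LZ=Z^-Du^-+O(f^{10})$, where $Du^-=I+O(s)$. By (4) and property 3, $H\tilde GZ=O(s\sup|Z|+f^{10})$ after the radius is reduced by $\sigma$. Property 1 then gives
$$\sup_{\mathcal U_{\rho'-\sigma}}|Z|\le\tfrac12\sup_{\mathcal U_{\rho'}}|Z|+O(f^9).$$
Repeating this $p$ times completes property 4.

Finally, a real $w\in F$ equals $HGw'$ with $|w'|\lesssim|w|/f$. Its spectral component for the eigenvalues of $HG$ in $[-s,s]$ is therefore $O(\kappa|w|)$. Complex conjugation exchanges the positive and negative eigenspaces, so
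$$w=2\operatorname{Re}(P[G]w)+O(\kappa|w|).$$
Since $P-P[G]=O(\kappa)$, property 5 follows. ∎

For $v=HX$, define the *action* $J(v)=\langle X,HX\rangle$, using the Hermitian inner product. It does not depend on the choice of $X$. For $v=HX$ and $v'=HX'$,
$$J(v)-J(v')=\operatorname{Re}\langle X+X',v-v'\rangle=\operatorname{Re}\langle v+v',X-X'\rangle.\tag{7}$$

**Lemma A.4 (Dissipation of action).** *Fix $u\in\mathcal U$ and $v$ in the range of $P(u)$. Put $J=J(v)$ and $\mathcal D=\langle Gv,HGv\rangle$. Then $J,\mathcal D\ge0$, $J(Lv)=J+\mathcal D$, and*
$$|v|^2\lesssim J\lesssim|v|^2/f,\qquad f^2J\lesssim\mathcal D,\qquad |v|^3\lesssim\mathcal D\sqrt{J/f}.$$

*Proof.* We have $v=HYv$, so $|J|\lesssim|v|^2/f$. Also $Lv=H(Yv-iGv)$. The cross term in $J(Lv)$ vanishes because $\langle v,Gv\rangle$ is real, which proves the identity.

Consider $v(t)=e^{-tH\tilde G}v$. By Lemma A.3, it decays exponentially and satisfies $f|v(t)|\lesssim|\dot v(t)|\lesssim|v(t)|$. Moreover, $HGv(t)=-\dot v(t)+O(\kappa|\dot v(t)|)$. Along this curve,
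$$-\dot J=2\operatorname{Re}\langle v,\tilde Gv\rangle\asymp|v|^2,\qquad -\dot{\mathcal D}=-2\operatorname{Re}\langle G\dot v,HGv\rangle\asymp|\dot v|^2.$$
Consequently $J\asymp\int_0^\infty|v|^2$ and $\mathcal D\asymp\int_0^\infty|\dot v|^2$, so $f^2J\lesssim\mathcal D\lesssim J$. By Cauchy–Schwarz,
$$|v(0)|^2\le2\int_0^\infty|v||\dot v|\lesssim\sqrt{J\mathcal D}.$$
The remaining bounds follow. ∎

### A.2 Proof of Theorem 3.2

*Proof.* We may assume $R\ge1$. Since $B$ has rank at most $R$, one of the intervals
$$\big(\sqrt g\,\Lambda^{C_0j},\ \sqrt g\,\Lambda^{C_0(j+1)}\big),\qquad j=0,\dots,R,$$
contains no singular value of $B$. Call it $(s,f)$, and split $\mathcal V=S\oplus F$ accordingly. It suffices to prove $|r_n|\lesssim f$ when $f\le\kappa$, because for $f>\kappa$ the asserted bound exceeds $1$. If $F=\{0\}$, then $|r_n|\le2s$. We may therefore assume (3) and $F\ne\{0\}$. Note that $g\le s^2$.

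Define
$$u_k=\Pi_S\theta^k,\qquad w_k=\theta^k-\iota(u_k)\in F,\qquad J_k=J(P(u_k)w_k).$$
We prove by induction that $u_k\in\mathcal U$ and, for some $c=\Lambda^{-C}$,
$$J_k\le\tfrac s2(1+cf^2)^{-(k-m)}+O(f^6)\le s.\tag{8}$$
At $k=m$, Lemmas A.1 and A.2 give $u_m\in\mathcal U$ and $|w_m|\lesssim s^2/f$. Hence $J_m\lesssim\kappa^3s$, so $J_m\le s/2$.

Suppose that (8) holds at $k$. By (5), $B\nabla E(\iota(u_k))=O(s)$. Lemmas A.3 and A.4 therefore give
$$|w_k|\lesssim\sqrt{J_k},\qquad |r_k|\lesssim s+\sqrt{J_k}.\tag{9}$$
By Lemma A.1, $|\theta^{k+1}-\theta^k|\lesssim\sqrt s$. It follows that $\Pi_F\nabla E(\theta^{k+1})$ is small, that $u_{k+1}\in\mathcal U$, and that $|w_{k+1}|\lesssim\sqrt s$.

Write $u=u_{k+1}$ and $w=w_{k+1}$, and evaluate matrices at $u$. Taylor expansion and (5) give
$$\theta^k=T(\iota(u)+w)=\iota(u^-)+Lw+Be+O(f^{10}),\qquad e=O(|w|^2).$$
Also $u_k-u^-=-B\Pi_S[\nabla E(\iota(u)+w)-\nabla E(\iota(u))]=O(s|w|)$. Hence
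$$w_k=Lw+Be-D\iota(u^-)(u_k-u^-)+O(s^2|w|^2+f^{10}).$$
By Lemma A.3, we have $Y(u_k)-Y^-=O(\kappa|w|)$, $Y^-B=O(1)$ and $Y^-D\iota(u^-)=O(f^8)$. Therefore
$$Y(u_k)w_k=Y^-Lw+O(|w|^2+f^8).$$
The second form of (7) now gives $J_k=J(P^-Lw)+O(|w|^3+f^8)$. The first form, together with $P^-L-LP=O(f^{10})$, gives $J(P^-Lw)=J(LPw)+O(f^9)$. Applying Lemma A.4 to $v=Pw$, we obtain
$$J_k=J_{k+1}+\mathcal D+O(|w|^3+f^8).\tag{10}$$

Since $|w|^3\lesssim\sqrt s\,J_{k+1}$, equation (10) first implies $J_{k+1}\le3s$. Lemma A.4 then gives $|w|^3\lesssim\sqrt\kappa\,\mathcal D$. Absorbing this term and using $\mathcal D\gtrsim f^2J_{k+1}$ yields
$$(1+cf^2)J_{k+1}\le J_k+O(f^8).$$
Iterating this recursion from $m$ proves (8) at $k+1$.

It remains to bound $r_n$. Since $\ell_m\lesssim g$, the last inequality of Lemma A.1 gives $|r_n|\lesssim g\le f$ whenever $n-m\le\Lambda^{-C_1}/g$, for an absolute constant $C_1$. For larger $n$, we have $cf^2(n-m)\gtrsim\kappa^{-2}$. By the choice of $C_0$,
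$$(1+cf^2)^{-(n-m)}\le e^{-2\Lambda}\le f^2.$$
Now (8) and (9) give $|r_n|\lesssim f$. ∎

### A.3 Proof of Theorem 3.3

*Proof.* Since $E(\theta^0)\le\log(1/\mu)$, summing the descent inequality of Lemma A.1 gives some $m\le N$ with $\operatorname{Gap}(\pi^m)\le\Lambda^CN^{-1/2}$. Apply Theorem 3.2 with $g=\min\{1,\Lambda^CN^{-1/2}\}$.

For the last statement, convexity alone shows that $E(\theta^k)$ is nonincreasing. Thus, for every response $y$,
$$\mu_0\log\frac1{\pi^k(y)}\le\sum_{y'}\pi^*(y')\log\frac1{\pi^k(y')}\le\sum_{y'}\pi^*(y')\log\frac1{\pi^0(y')}\le\log\frac1{\mu_0}.\qquad∎$$

## B Proof of the Lower Bound

Notation in this appendix is independent of Appendix A. Here $O(\cdot)$ hides absolute constants. The symbol $o(\cdot)$ refers to $\epsilon\to0$ with $\alpha$ fixed, uniformly in $N$ and in all indices.

### B.1 Additional Lemmas

Put $h=\lceil10\log_2(1/\epsilon)\rceil$ and $K=\lceil\log_2N\rceil\ge1/\epsilon$. We use complex vectors $z=(z_h,\dots,z_K)$, with all other coordinates equal to zero, and the real inner product $\langle z,x\rangle=\operatorname{Re}\sum_j\bar z_jx_j$. Gradients are thus $\nabla_j=2\partial/\partial\bar z_j$. Let $e_K$ be the last unit vector, $\Omega=\operatorname{diag}(2^{-j})$ and $\mathcal B=\{\|z\|_1\le3\}$.

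For $h-1\le j\le K$, define the following functions of the pair $\xi=(z_j,z_{j+1})$:
$$w_j=z_j\bar z_{j+1}^2,\qquad v_j=j^{-8}+w_j,\qquad Q_j=\tfrac13\operatorname{Im}v_j^3,$$
$$U_j=-\frac1{2\epsilon^{10}}\log\big(1-2\epsilon^{10}e^{-\epsilon^2|\xi|^2/4}Q_j\big).$$
Put $U=\sum_jU_j$. On $\mathcal B$, we have $U_j=(1+o(1))Q_j$ and $Q_j=O(|w_j|)$. Differentiation gives
$$-i\nabla_jU=\rho_j\bar v_j^2z_{j+1}^2-2\rho_{j-1}v_{j-1}^2z_{j-1}\bar z_j+i(\beta_j+\beta_{j-1})z_j,\tag{11}$$
where $\rho_j=1+o(1)$ is real and $\beta_j=\epsilon^2\rho_jQ_j/2$.

Each $U_j$ is invariant under $z\mapsto e^{is\Omega}z$. Consequently, for any partial sum $W$ of the $U_j$, the system $\dot z=-i\Omega\nabla W$ conserves $W$ and $|z|^2$. Both have gradient $O(1)$ on $\mathcal B$.

**Lemma B.1 (Cascade).** *Let $z(t)$, $t\ge0$, be a Lipschitz path with $z(0)=e_K$. Suppose that, while $\|z\|_1\le2$,*
$$|2^j\dot z_j+i\nabla_jU(z)|\le j^{-30}\quad\text{for all } j \text{ and almost every } t,\tag{12}$$
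$$\sum_j(1-j^{-30})|z_j|^2\le1+K^{-30}+|U(z)|.\tag{13}$$
*Then there is $t^*\ge2^K$ such that $\|z\|_1\le2$ on $[0,t^*]$ and $|z_{h+1}(t^*)|=1+o(1)$.*

*Proof.* We construct times $0=t_K<t_{K-1}<\dots<t_h$. At time $t_j$, we require $\|z\|_1<2$ and the following conditions.

- (a) If $j<K$, then $|z_j|=j^{-5}$ and $|\arg v_j|\le\pi/9$.
- (b) For $l\ge j+2$, we have $|z_l|^2\le l^{-3}+\sum_{k=j+1}^{l-2}2^{k-l}k^{-7/2}$. This bound is $(1+o(1))l^{-3}$.
- (c) $\sum_{l\ge j}|z_l|^2\ge1-j^{-19}$, $\ |\sum_{l\ge j}U_l|\le j^{-19}$, and $\sum_{l<j}|z_l|^2\le j^{-18}/2$.

These hold at $t_K$. Suppose that they hold at $t_j$, where $j>h$. Put $\delta=1/j$ and $\tau=2^{-j}(t-t_j)$, and let primes denote derivatives in $\tau$. Write
$$a=z_{j+1},\qquad b=z_j,\qquad c=z_{j-1},\qquad T=\sum_{l\le j-2}|z_l|^2.$$
Let $\tau^*$ be the first time at which one of the following inequalities becomes an equality:
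$$|c|\le(j-1)^{-5},\quad \tau\le5\delta^{-8},\quad T\le\delta^{18},\quad \|z\|_1\le2,\quad |z_l|^2\le2l^{-3}\ \ (l\ge j+2).\tag{14}$$
All estimates below are restricted to $[0,\tau^*]$. We show that only the first inequality can become an equality. From (14),
$$|v_{j-2}|=O(\delta^8),\quad |v_{j-1}|=O(\delta^5),\quad |v_{j+1}|=O(\delta^8+\delta^3|a|),\quad |v_l|=O(l^{-9/2})\ \ (l\ge j+2).\tag{15}$$

*Step 1: Conserved quantities.* Put $W=\sum_{l\ge j-1}U_l$ and $\Sigma=\sum_{l\ge j-1}|z_l|^2$. By (11), (12) and (15), the coordinates $l\ge j-1$ follow the system generated by $W$, with velocity error $O(\delta^{29})$ in the time $\tau$. Thus $W$ and $\Sigma$ change by $O(\delta^{21})$. Initially $|c|\le\delta^9$, so $U_{j-1}=O(\delta^{24})$. Hence
$$|W|\le\delta^{19}+O(\delta^{21}),\qquad \Sigma\ge1-\delta^{19}-O(\delta^{21}).$$
Also $U-W=O(\delta^{24}+T^{3/2})$. Inequality (13) now gives $\Sigma+T/2\le1+O(\delta^{19})$, so $T=O(\delta^{19})$. This establishes (c) with $j-1$ in place of $j$. It also gives
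$$|a|^2+|b|^2=1+O(\delta^2),\qquad \|z\|_1\le\sqrt2+o(1).$$

*Step 2: Initial growth.* Let $l\in\{j,j-1\}$. Consider an interval on which
$$|z_l|\le\tfrac14,\qquad |z_l|^2+|z_{l+1}|^2=1+o(1),\qquad |v_{l+1}|=O(\delta^3).$$
When we differentiate $w_l$, the terms containing $\beta_l$ cancel, and
$$v_l'=\gamma\,\bar v_l^2+O(\delta^9|z_l|+\delta^{30}),\qquad \gamma=2^{j-l}\rho_l|z_{l+1}|^2\big(|z_{l+1}|^2-2|z_l|^2\big)\ge\tfrac34.$$
If $|v_l|\ge\delta^8/4$, then $|z_l|=O(|v_l|)$, and the error is $o(|v_l|^2)$. Writing $\varphi=\arg v_l$, we get
$$|v_l|'=(\gamma\cos3\varphi+o(1))|v_l|^2,\qquad \varphi'=(-\gamma\sin3\varphi+o(1))|v_l|.$$
If $|v_l|\ge\delta^8/2$ and $|\varphi|\le\pi/9$ at the start of the interval, both conditions therefore persist, and
$$(1/|v_l|)'\le-\tfrac14.\tag{16}$$
For $j<K$, apply this with $l=j$ and $|v_j(0)|\ge\delta^5/2$. Unless $\tau^*$ occurs earlier, $|b|$ reaches $1/4$ at a time $\tau_1\le8\delta^{-5}$, with $|\arg v_j|\le\pi/9$.

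*Step 3: Completion of the transfer.* Let $j<K$. The bound on $W$ and (15) give
$$|\operatorname{Im}v_j^3|=O(\delta^9|a|^3+\delta^{25/2}).$$
Consider times after $\tau_1$, for as long as $|b|\ge1/5$ and $|a|^2\ge\delta^4/7$. Then $v_j=(1+o(1))w_j$, and the last bound is $o(|v_j|^3)$. By continuity, $\arg v_j=o(1)$. Equations (11) and (12) give
$$(|a|^2)'=-2\rho_j\operatorname{Re}(v_j^2w_j)+O(\delta^9|a|^3+\delta^{24})=-(2+o(1))|a|^6|b|^3.$$
Thus $1/40\le(|a|^{-4})'\le5$. It follows that $|b|^2\ge1/16-O(\delta^2)$ and $|a|^{-4}\le2+25\delta^{-8}$, so the two assumed inequalities persist. With $\tau_2=\tau_1+40(j+1)^6$, we conclude that
$$|a|^2\le(j+1)^{-3}\ \text{ for }\tau\ge\tau_2,\qquad \int_0^{\tau^*}|a|^3\,d\tau=O(\delta^{-5}).\tag{17}$$
For $j=K$, we have $a=0$, and (17) holds with $\tau_2=0$.

*Step 4: Earlier coordinates.* For $l\ge j+2$, equations (11), (12) and (15) give
$$(|z_l|^2)'=2^{j-l}\,O(\delta^{27/2}+\delta^9|a|^3).$$
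By (17), the total change is $2^{j-l}O(\delta^4)\le2^{j-l}\delta^{7/2}$. Hence the last inequalities in (14) stay strict, and these coordinates satisfy (b) with $j-1$ in place of $j$.

*Step 5: The next coordinate.* While $|c|\le\delta^8$, we have $c'=O(\delta^{16})$. Since $\tau_2=O(\delta^{-6})$, it follows that $|c|=O(\delta^9)$ up to time $\tau_2$. Together with Steps 1 and 4, this shows that $\tau^*>\tau_2$. It also gives $v_{j-1}(\tau_2)=(1+o(1))\delta^8$.

By (17), Step 2 applies with $l=j-1$ on $[\tau_2,\tau^*]$. Then (16) gives
$$\tau^*\le\tau_2+(4+o(1))\delta^{-8}<5\delta^{-8}.$$
Therefore $|c(\tau^*)|=(j-1)^{-5}$ and $|\arg v_{j-1}(\tau^*)|\le\pi/9$, which is (a). Inequality (17) supplies the remaining case $l=j+1$ of (b). We may thus take $t_{j-1}=t_j+2^j\tau^*$.

The bound on $c'$ shows that $\tau^*\ge1$ when $j=K$, so $t_h\ge2^K$. Step 1 and (17), with $j=h+1$, show that $t^*=t_h$ has the required properties. ∎

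We next realize $U$ through the softmax of a finite set of responses.

**Lemma B.2 (Features).** *There are $d\le K^C$ vectors $x(1),\dots,x(d)$ with $|x_j(y)|=O(\epsilon\sqrt{\log(j/\epsilon)})$ for which the following holds. Put*
$$p_z(y)\propto e^{\langle z-e_K,x(y)\rangle},\qquad M(\pi)=\frac1{2\epsilon^2}\sum_y\pi(y)x(y).$$
*Then $M(p_0)=0$, and for $z\in\mathcal B$,*
$$M_j(p_z)=z_j-\epsilon^8\nabla_jU(z)+o(\epsilon^8j^{-30}),\tag{18}$$
$$\epsilon^{-2}D_{\rm KL}(p_0\Vert p_z)=|z|^2-2\epsilon^8U(z)+o\Big(K^{-30}+\sum_jj^{-30}|z_j|^2\Big).\tag{19}$$

*Proof.* For $h-1\le j\le K$, let $g^{(j)}\in\mathbb C^2$ be independent, with density
$$1-8\epsilon^{10}Q_j(2g/\epsilon)e^{-|g|^2/2}$$
relative to the standard Gaussian on $\mathbb R^4$. Since $Q_j$ has degree nine, this density is $1+O(\epsilon)$.

The polynomial $Q_j$ is harmonic, because $v_j^3$ is holomorphic in one variable and antiholomorphic in the other. Multiplying the standard Gaussian density by $4e^{-|g|^2/2}$ gives $\mathcal N(0,I/2)$. Completing the square and using the mean value property, we obtain
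$$\mathbb E\,e^{\epsilon\langle\xi,g^{(j)}\rangle}=e^{\epsilon^2|\xi|^2/2}-2\epsilon^{10}e^{\epsilon^2|\xi|^2/4}Q_j(\xi)=\exp\big(\tfrac12\epsilon^2|\xi|^2-2\epsilon^{10}U_j(\xi)\big).$$
In particular, the law has total mass one and mean zero.

Condition $g^{(j)}$ on $|g^{(j)}|\le20\sqrt{\log(j/\epsilon)}$, and subtract its new mean. This changes the logarithm of the last display by a function whose value and gradient vanish at zero. By the Gaussian tail bound, its Hessian is $O((\epsilon/j)^{100})$ on $|\xi|\le3$. Set $x_j=\epsilon(g_1^{(j)}+g_2^{(j-1)})$. By independence, $\Phi(z)=\log\mathbb E\,e^{\langle z,x\rangle}$ equals $\epsilon^2|z|^2-2\epsilon^{10}U(z)$ plus the sum of these error functions.

Draw $d=K^{300}$ independent samples from the law of $x$ tilted by $e^{\langle e_K,x\rangle}$. For $z\in\mathcal B$, the weight $e^{\langle z-e_K,x\rangle}$ lies in $[1/K,K]$. This weight and its products with the coordinates of $x$ are bounded by $K^2$ and are $K^3$-Lipschitz in $\|z\|_1$.

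Apply Hoeffding's inequality on a $K^{-114}$-net of $\mathcal B$, which has size $e^{O(K\log K)}$. With positive probability, the empirical means of all these functions are within $K^{-110}$ of their expectations throughout $\mathcal B$. For such a sample,
$$|\mathbb E_{p_z}x-\nabla\Phi(z)|\le K^{-100}\qquad(z\in\mathcal B).$$
Subtract $\mathbb E_{p_0}x=O(K^{-100})$ from every sample, which leaves each $p_z$ unchanged. Since $K\ge1/\epsilon$, we obtain (18). Equation (19) follows from $D_{\rm KL}(p_0\Vert p_z)=\int_0^1\langle\mathbb E_{p_{tz}}x,z\rangle\,dt$. ∎

The last lemma is standard; compare Wei et al. (2021).

**Lemma B.3.** *Suppose that $\max|A_{yy'}|\le\alpha/4$ and that $\pi^*$ is an NE. Each of the three methods in (2) satisfies $D_{\rm KL}(\pi^*\Vert\pi^n)\le D_{\rm KL}(\pi^*\Vert\pi^0)$.*

*Proof.* Apply the three-point identity to both updates, and use $\langle\pi^*-\hat\pi^n,A\hat\pi^n\rangle\ge0$. The increase of the divergence in round $n$ is at most
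$$\alpha^{-1}\langle\pi^{n+1}-\hat\pi^n,A(\hat\pi^n-p^n)\rangle-D_{\rm KL}(\pi^{n+1}\Vert\hat\pi^n)-D_{\rm KL}(\hat\pi^n\Vert\pi^n).$$
Put $a_n=\|\pi^{n+1}-\hat\pi^n\|_1$, $b_n=\|\hat\pi^n-\pi^n\|_1$ and $a_{-1}=0$. For each method, the first term is at most $a_n(b_n+a_{n-1})/4$. By Pinsker's inequality, the whole expression is at most $a_{n-1}^2/8-a_n^2/4$. The partial sums of these bounds are nonpositive. ∎

### B.2 Proof of Theorem 3.4

*Proof.* With the features of Lemma B.2, define
$$A_{yy'}=\frac{\langle x(y),i\Omega x(y')\rangle}{2\epsilon^2},\qquad\text{so that}\qquad (A\pi)_y=\langle x(y),i\Omega M(\pi)\rangle.$$
This matrix is skew-symmetric and has rank at most $2(K-h+1)\le2\log_2N$. Its entries are $O(\sum_{j\ge h}2^{-j}\log(j/\epsilon))=o(1)$, so it is a preference game to which Lemma B.3 applies. The policy $\pi^*=p_0$ is an NE, and $p_{e_K}$ is uniform.

Reweighting $p_z$ by $\exp(A\pi/\alpha)$ adds $i\Omega M(\pi)/\alpha$ to $z$. Hence $\pi^n=p_{z^n}$ and $\hat\pi^n=p_{\hat z^n}$, where
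$$z^0=e_K,\qquad z^{n+1}=z^n+i\Omega M(p_{\hat z^n})/\alpha.$$
Since $2^{-h}\le\epsilon^{10}$, the bound on the features gives
$$|z_j^{n+1}-z_j^n|+|\hat z_j^n-z_j^n|=O\Big(\frac{2^{-j}\sqrt{\log(j/\epsilon)}}{\alpha\epsilon}\Big)=o(\epsilon^8j^{-30}).\tag{20}$$

Let $\zeta(s)$ be the piecewise linear path with $\zeta(n/\alpha)=z^n$. Each $\nabla_jU$ is an $O(1)$-Lipschitz function of three adjacent coordinates on $\mathcal B$. While $\|\zeta\|_1\le2$, equations (18) and (20) therefore give
$$\frac{d\zeta_j}{ds}=i2^{-j}\big(\zeta_j-\epsilon^8\nabla_jU(\zeta)+o(\epsilon^8j^{-30})\big).$$
Set $t=\epsilon^8s$ and $z(t)=e^{-is\Omega}\zeta(s)$. By the rotation invariance of $U$, this path satisfies (12).

The function $z\mapsto D_{\rm KL}(p_0\Vert p_z)$ is convex, so Lemma B.3 bounds it by its initial value along all of $\zeta$. Since $U(e_K)=0$, equation (19) gives (13).

Let $t^*$ be given by Lemma B.1, and put $n=\lfloor\alpha\epsilon^{-8}t^*\rfloor\ge2^K\ge N$. All of $z^0,\dots,z^n$ have $\ell_1$-norm at most $2$. The bound on the features then gives
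$$|\log(d\,\pi(y))|=O(\epsilon\sqrt{\log K})$$
for each of $\pi^*,\pi^0,\dots,\pi^n$, as required.

Finally, Lemma B.1, (18) and (20) give $|M_{h+1}(\pi^n)|=1+o(1)$ and $|\Omega M(\pi^n)|=O(2^{-h})$. Let $w$ be the unit vector supported on coordinate $h+1$ in the direction of $iM_{h+1}(\pi^n)$. Since $M(p_w)=w+o(1)$,
$$\operatorname{Gap}(\pi^n)\ge2\langle p_w,A\pi^n\rangle=4\epsilon^2\langle M(p_w),i\Omega M(\pi^n)\rangle=(2+o(1))\epsilon^22^{-h}\ge\epsilon^{12}/2.\qquad∎$$
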